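# Varying-coefficient mixtures of experts when the experts cross or merge: limit theory without nonsingular information

Claude

*Autonomous unpublished manuscript*

**Abstract.** Subpopulations with a common progenitor may share one regression model before they separate. There the Fisher information of a varying-coefficient mixture of experts is singular, and the limit theorem of Zhao, Greenwood and Zhang (2026) does not apply. We show that nonsingularity is unnecessary when the slopes of the gate label the classes. For any number of experts, the global maximizer of the local linear likelihood estimates every expert at the usual rate $(nh)^{-1/2}$, uniformly over smooth coefficient paths and with no separation condition. We also determine its limit laws. The limit is normal when a local measure of separation dominates $(nh)^{-1/2}$, which includes transversal crossings. In the remaining regime it is the maximizer of an explicit Gaussian process, and no estimator is asymptotically unbiased with finite variance throughout that regime. Finally, we give simultaneous confidence bands, of the usual order of width, that are valid in both regimes.

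## 1. Introduction

Cell types arise by branching. Two subtypes may have the same gene–gene associations early in development, differ slightly soon afterwards, and become well separated only later. The stage at which they part is of scientific interest, and it is also where standard likelihood theory for mixtures breaks down.

Zhao, Greenwood and Zhang (2026) introduced the varying-coefficient mixture-of-experts (VCMoE) model for such populations. For two classes, their Theorem 1 gives a local maximizer of the local linear likelihood with

$$\sqrt{nh}\,\Big\{\hat\theta(u)-\theta(u)-\tfrac12h^2v_2\theta''(u)+o_p(h^2)\Big\}\xrightarrow{D}\mathcal N\big(0,\ \tau_0f(u)^{-1}\mathcal I(u)^{-1}\big).\tag{1}$$

Here $f$ is the density of the index, $K$ is the kernel, $v_j=\int t^jK$ and $\tau_j=\int t^jK^2$. Huang et al. (2013, 2018) proved results of this form for mixtures without gating covariates. These limits need an invertible information matrix $\mathcal I(u)$. When all experts agree, the score for the gate vanishes and (1) has no meaning.

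In ordinary mixtures, merging components necessarily slow down estimation (Chen, 1995; Heinrich and Kahn, 2018). For mixtures of experts with constant coefficients, the identifiability, normality and rate results of Jiang and Tanner (1999, 2000) and Nguyen et al. (2023) assume distinct true experts. Yan et al. (2025) allow an unknown expert to approach a known one, and obtain rates that deteriorate as it does so.

It is also known that a covariate which shifts the mixing weights helps identification (Henry et al., 2014). Shen and He (2015) use a nonconstant logistic gate to test whether two Gaussian experts are equal. The gate is then a nuisance parameter present only under the alternative (Davies, 1977). Andrews and Cheng (2012) developed a general limit theory for parametric problems of this type under high-level assumptions, and our division into regimes follows theirs. Two further things are needed here. The first is a sharp identification inequality for softmax gates with any number of experts. The second is an analysis in which the information can degenerate inside the smoothing window.

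We make four contributions, which to our knowledge are new.

1. We determine, up to constants, the statistical distance between any two parameter values. Only the gate loses identifiability, and only when *all* experts coincide.
2. We prove that the global maximizer estimates the experts at the usual rate, uniformly over coefficient paths.
3. We extend (1) to any number of experts and to singular information. We find the limit law in the remaining regime and prove an impossibility result there.
4. We construct simultaneous bands that require no separation of the experts.

The price is a condition on the gate. For two classes it is enough to know the sign of one gating slope, bounded away from zero, as one would for a marker gene.

Section 2 gives the model and the identification inequality. Section 3 treats estimation, Section 4 treats confidence bands, and Section 5 discusses the assumptions. All proofs are in the Supplementary Material that follows.

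## 2. Varying-coefficient mixture of experts model

We observe independent copies $(U_i,W_i,Y_i)$, $i\le n$, of an index in $[0,1]$, a covariate vector and a response, and write $O_i=(W_i,Y_i)$. The gating vector $x$ and the expert vector $z$ each consist of an intercept and a subvector of $W$. They may overlap or coincide.

There are $C\ge2$ experts. Expert $c$ has parameter $\xi_c=(\alpha_c,\delta_c)$ and positive density $\phi_{\xi_c}=\phi(y;z^\top\alpha_c,\delta_c)$ with respect to a measure $\nu$. The link is absorbed in $\phi$, and the dispersion $\delta_c$ may be absent. With $\beta_C=0$ and $\theta=(\xi,\beta)$, put

$$p_\theta=\sum_{c=1}^C\pi_c(x;\beta)\,\phi_{\xi_c},\qquad \pi_c(x;\beta)=\frac{\exp(x^\top\beta_c)}{\sum_e\exp(x^\top\beta_e)},\qquad \ell_\theta=\log p_\theta .$$

Given $U=u$ and $W$, the response has density $p_{\theta(u)}$. The parameter set is $\Theta=\Xi^C\times\mathcal B\subset\mathbb R^q$, where $\Xi$ and $\mathcal B$ are compact and convex with nonempty interiors. In particular, $\Theta$ contains every pattern of coincidences among the experts.

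Let $Q_u$ be the law of $W$ given $U=u$. Write $E_{u,\theta}$ for expectation under $p_\theta\,d\nu\,dQ_u$, and $\mathcal I(u,\theta)=E_{u,\theta}\dot\ell_\theta\dot\ell_\theta^\top$. Let $b_c$ be $\beta_c$ without its intercept. We assume the following.

**(C1)** The density $f$ is continuous and positive on $[0,1]$. The law $Q_u$ is continuous in $u$ in total variation. It is bounded below by a fixed positive multiple of Lebesgue measure on a fixed ball $\mathcal W$.

**(C2)** The map $\zeta\mapsto\log\phi_\zeta$ is $C^4$ near $\Xi$. Its derivatives of orders one to four are bounded on $\Xi$ by a function $H(w,y)\ge|x|$, and $\sup_{u,\zeta}\int H^r\phi_\zeta\,d\nu\,dQ_u<\infty$ for every $r$.

**(C3)** As functions of $(w,y)$ with $w\in\mathcal W$, modulo null sets, $\phi_\zeta\ne\phi_{\tilde\zeta}$ for $\zeta\ne\tilde\zeta$, and $v^\top\partial_\zeta\phi_\zeta\ne0$ for $v\neq0$. Moreover, take any $2C$ points of $\Xi$, and evaluate at them $\phi$ and its first derivatives in the linear predictor and the dispersion. The resulting functions lie in the real span of finitely many functions $F_j(w,y)$ that are linearly independent in $y$ for almost every $w\in\mathcal W$.

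**(C4)** For all $\beta,\tilde\beta\in\mathcal B$, the equality $b_c+\tilde b_e=b_j+\tilde b_k$ implies $\{c,e\}=\{j,k\}$.

Suppose that $W$ is uniformly sub-Gaussian given $U$. Then (C2) and (C3) hold for Gaussian, Poisson and negative-binomial experts, and for binomial experts with at least $4C-1$ trials, with the usual links (Section S1).

Condition (C4) makes the gate label the classes. For $C=2$ it holds whenever the slope $b_1$ is confined to an open half-space. For general $C$ it holds on a small ball around any gate whose sums $b_c+b_e$, $c\le e$, are distinct, and hence around almost every gate.

Define the separation of the experts and a discrepancy between parameters by

$$\kappa(\xi)=\max_c|\xi_c-\xi_C|,\qquad d(\theta,\tilde\theta)=|\xi-\tilde\xi|+\kappa(\xi)\,|\beta-\tilde\beta| .$$

The symbols $\lesssim$ and $\asymp$ hide constants that do not depend on $n$, $u$ or the parameter values.

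**Theorem 1.** *Under (C1)–(C4), uniformly over $u\in[0,1]$ and $\theta,\tilde\theta\in\Theta$,*

$$\int|p_\theta-p_{\tilde\theta}|\,d\nu\,dQ_u\asymp d(\theta,\tilde\theta),\qquad v^\top\mathcal I(u,\theta)v\asymp|v_\xi|^2+\kappa(\xi)^2|v_\beta|^2 .\tag{2}$$

Thus the experts are Lipschitz functions of the distribution on all of $\Theta$. When $C\geq3$, the information stays nonsingular if some experts coincide, provided that one differs from them.

## 3. Estimation

### 3.1 Local estimator

Let $\mathcal L$ be the set of lines $\lambda(t)=\lambda_0+t\lambda_1$ that map $[-1,1]$ into $\Theta$. We identify a line with $(\lambda_0,\lambda_1)\in\mathbb R^{2q}$. Put $N=nh$ and $t_i=(U_i-u)/h$, and define

$$L_n(\lambda)=\frac1N\sum_{i=1}^nK(t_i)\,\ell_{\lambda(t_i)}(O_i).$$

This is the local linear criterion of Zhao et al. (2026). Let $\hat\lambda$ be any measurable global maximizer over $\mathcal L$, and set $\hat\theta(u)=(\hat\xi(u),\hat\beta(u))=\hat\lambda(0)$.

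Fix $L>0$ and a compact set $\Theta_0$ in the interior of $\Theta$. Let $\mathcal F$ be the class of paths $\theta:[0,1]\to\Theta_0$ whose derivative is bounded by $L$ and is $L$-Lipschitz.

**(C5)** The kernel $K$ is a symmetric Lipschitz density on $\mathbb R$, supported in $[-1,1]$. The bandwidth satisfies $nh^5=O(1)$ and $h\ge n^{-b}$ for some $b<1$.

From now on (C1)–(C5) are in force. Unless they are declared fixed, **the path $\theta(\cdot)\in\mathcal F$ and the point $u\in[h,1-h]$ may depend on $n$ in any way**. The results are therefore uniform.

The tangent line at $u$ is $\lambda^\circ(t)=\theta(u)+ht\,\theta'(u)=(\xi^\circ(t),\beta^\circ(t))$. The quantity that governs the asymptotics is

$$\kappa_h=\kappa_h(u)=\max_{|t|\le1}\kappa\{\xi^\circ(t)\}\ \asymp\ \kappa\{\xi(u)\}+h\,\kappa\{\xi'(u)\}.$$

### 3.2 Asymptotic properties

**Theorem 2.** *We have*

$$|\hat\xi(u)-\xi(u)|+\kappa_h(u)\,|\hat\beta(u)-\beta(u)|=O_p(N^{-1/2}).$$

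*The supremum of the left side over $u\in[h,1-h]$ is $O_p\{(\log n/N)^{1/2}\}$.*

With $h\asymp n^{-1/5}$, the experts are estimated at rate $n^{-2/5}$ whether they are separated, crossing or identical. No permutation appears in the statement, so separate fits at different index values have consistent labels.

For the limit law, we average the information along the tangent line. Write $\bar t=(1,t)^\top$ and $\mathcal I_t=\mathcal I\{u,\lambda^\circ(t)\}$, and let

$$\mathbf A=\int K(t)\,\bar t\bar t^\top\otimes\mathcal I_t\,dt,\qquad \mathbf B=\int K(t)^2\,\bar t\bar t^\top\otimes\mathcal I_t\,dt,$$

$$\mathbf r=\int K(t)\,\bar t\otimes\mathcal I_t\{\theta(u+ht)-\lambda^\circ(t)\}\,dt .$$

Both matrices are invertible whenever $\kappa_h>0$, even if $\mathcal I_0$ is singular. Let $\mu_h$ be the first $q$ entries of $\mathbf A^{-1}\mathbf r$. Let $V_h$ be the leading $q\times q$ block of $f(u)^{-1}\mathbf A^{-1}\mathbf B\mathbf A^{-1}$.

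**Theorem 3.** *If $N\kappa_h^2\to\infty$, then*

$$\sqrt{nh}\;V_h^{-1/2}\{\hat\theta(u)-\theta(u)-\mu_h\}\xrightarrow{D}\mathcal N(0,I_q).$$

To make this explicit at a crossing, suppose that all $\xi_c(u)$ equal $\zeta$. Put $s=\partial_\zeta\log\phi_\zeta$ and, at $\beta=\beta(u)$,

$$S_1=(\pi_1s^\top,\dots,\pi_Cs^\top)^\top,\qquad S_2=\sum_c(\partial_\beta\pi_c)\,s^\top\xi_c'(u),\qquad J_{jk}=E_{u,\theta(u)}S_jS_k^\top .$$

When the derivatives $\xi_c'(u)$ are not all equal, let $R=J_{12}J_{22}^{-1}J_{21}$ and $G=J_{11}-(v_2^2/v_4)R$.

**Corollary 1.** *Fix $u\in(0,1)$ and a twice continuously differentiable path in $\mathcal F$.*

*(a) If the $\xi_c(u)$ are not all equal, then (1) holds.*

*(b) Suppose that the $\xi_c(u)$ are all equal, the $\xi_c'(u)$ are not, and $nh^3\to\infty$. Then, jointly and with independent limits,*

$$\sqrt{nh}\,\Big\{\hat\xi(u)-\xi(u)-\tfrac12h^2v_2\,G^{-1}(J_{11}-R)\,\xi''(u)\Big\}\xrightarrow{D}\mathcal N(0,\Sigma_\xi),$$

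$$\sqrt{nh^3}\,\{\hat\beta(u)-\beta(u)\}\xrightarrow{D}\mathcal N(0,\Sigma_\beta),$$

*where*

$$\Sigma_\xi=\frac1{f(u)}G^{-1}\Big\{\tau_0J_{11}-\Big(\frac{2\tau_2v_2}{v_4}-\frac{\tau_4v_2^2}{v_4^2}\Big)R\Big\}G^{-1},\qquad \Sigma_\beta=\frac{\tau_2}{v_2^2f(u)}\big(J_{22}-J_{21}J_{11}^{-1}J_{12}\big)^{-1}.$$

In case (b), the conditional distribution at $u$ carries no information about $\beta(u)$. The gate is nevertheless recovered from neighbouring observations.

The remaining regime is $N\kappa_h^2=O(1)$. It includes tangential branching and intervals on which the experts are identical. By compactness and the Arzelà–Ascoli theorem, every such sequence has a subsequence along which

$$u\to u_*,\qquad\theta(u)\to\theta_*=(\zeta_*,\dots,\zeta_*,\beta_*),\qquad \sqrt N\{\xi_c(u+ht)-\xi^\circ_C(t)\}\to m_c(t),\tag{3}$$

uniformly in $|t|\le1$. Let $s$ be the expert score at $\zeta_*$. For functions $a=(a_1,\dots,a_C)$ and $\gamma$ of $t$, put

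$$g_{a,\gamma}=\sum_c\pi_c\{x;\gamma(t)\}\,a_c(t)^\top s,\qquad \langle g,\tilde g\rangle_j=f(u_*)\int K(t)^jE_{u_*,\theta_*}(g\tilde g)\,dt .$$

Write $\|\cdot\|_{(j)}$ for the associated norms, and let $\mathbb G$ be the centred Gaussian process with covariance $\langle\cdot,\cdot\rangle_2$.

**Theorem 4.** *Suppose that $N\kappa_h^2=O(1)$ and (3) holds. Over all affine $a$ and all affine $\gamma:[-1,1]\to\mathcal B$, the process*

$$\mathbb L(a,\gamma)=\mathbb G(g_{a,\gamma})-\tfrac12\|g_{a,\gamma}-g_{m,\beta_*}\|_{(1)}^2$$

*has a continuous version with an almost surely unique maximizer $(a^*,\gamma^*)$. Moreover,*

$$\Big(\sqrt{nh}\{\hat\xi(u)-\xi(u)\},\ \hat\beta(u)\Big)\xrightarrow{D}\big(a^*(0)-m(0),\ \gamma^*(0)\big).$$

Every sequence of paths and points has a subsequence covered by Theorem 3 or Theorem 4. One may ask whether a different estimator could restore a centred normal limit in the second regime. Let $\psi$ be any one coordinate of $\xi$. Its centring in (1) equals the kernel average $\int K(t)\psi(u+ht)\,dt$, up to $o(h^2)$.

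**Theorem 5.** *Fix $u\in(0,1)$, let $h\asymp n^{-1/5}$, and suppose that the interior of $\Theta_0$ contains a point with $\kappa=0$. No sequence of statistics $T_n$ has the following property: along every sequence in $\mathcal F$ with $N\kappa_h^2=O(1)$, the variables*

$$\sqrt{nh}\,\Big\{T_n-\int K(t)\psi(u+ht)\,dt\Big\}$$

*are tight, and all their limit laws have mean zero and finite variance.*

The proof uses a limit-experiment argument of the kind employed for weak identification by Hirano and Porter (2015) and Kaji (2021).

## 4. Confidence bands

We construct a band for an expert coordinate $\psi$ on the grid $\mathcal U_n=\{j/n:j\in\mathbb Z\}\cap[h,1-h]$. Linear interpolation, widened by $1/n$, extends it between grid points. Let $\mathbf e\in\mathbb R^{2q}$ select the corresponding coordinate of $\lambda_0$. Let $\hat\kappa(u)$ be $\kappa_h$ computed from $\hat\lambda$ in place of $\lambda^\circ$, and put $k_n=N^{-1/2}\log^3n$.

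Where $\hat\kappa(u)\ge k_n$, define the sandwich quantities

$$\hat\chi_i(u)=K(t_i)\,\mathbf e^\top\{-\nabla^2L_n(\hat\lambda)\}^{-1}\{\bar t_i\otimes\dot\ell_{\hat\lambda(t_i)}(O_i)\},\qquad\hat\sigma(u)^2=N^{-2}\sum_i\hat\chi_i(u)^2 .$$

With probability tending to one, all these inverses exist. Let $Z_i$ be independent standard normal multipliers, and let $\hat c$ be the conditional $(1-\rho)$-quantile of

$$\max_{u\in\mathcal U_n:\ \hat\kappa(u)\ge k_n}\frac{|\sum_iZ_i\hat\chi_i(u)|}{N\hat\sigma(u)} .$$

If $\hat\kappa(u)\ge3k_n$, set $I_n(u)=\hat\psi(u)\pm\hat c\,\hat\sigma(u)$. Otherwise let $I_n(u)$ be the smallest interval containing

$$\big\{\mathbf e^\top\lambda:\ \lambda\in\mathcal L,\ \ N\{L_n(\hat\lambda)-L_n(\lambda)\}\le(2q+2)\|K\|_\infty\log n\big\}.\tag{4}$$

Switching procedures according to estimated identification strength is an idea we take from Andrews and Cheng (2012).

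**Theorem 6.** *If $nh^5\log n\to0$, then*

$$\liminf_{n\to\infty}\ \inf_{\theta\in\mathcal F}\ P_\theta\{\psi(u)\in I_n(u)\text{ for all }u\in\mathcal U_n\}\ge1-\rho,$$

*and the largest width is $O_p\{(\log n/N)^{1/2}\}$. If also $\min_{\mathcal U_n}\kappa_h\ge4k_n$ for large $n$, the coverage tends to $1-\rho$.*

Consider a fixed path whose experts never all agree in both value and first derivative. It has $\min\kappa_h\gtrsim h$. The band is therefore asymptotically exact through transversal crossings when $nh^3/\log^6n\to\infty$.

## 5. Discussion

Some restriction on the gate is needed for the rate in Theorem 2. Take two Gaussian experts with constant weights $1/2$. Compare identical experts with experts whose intercepts are moved in opposite directions by a smooth bump of width $w$ and height of order $w^2$. The first-order change in the density cancels, as in Chen (1995), so the Kullback–Leibler divergence between the samples is $O(nw^9)$. Le Cam's two-point bound then excludes any uniform rate faster than $n^{-2/9}$.

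Distinct slopes alone do not give Theorem 1 either. If $C=4$, $\beta_1=\beta_2+\beta_3$, $\xi_1=\xi_2$ and $\xi_3=\xi_4$, then $p_\theta$ does not depend on $\beta_3$.

Our assumptions are thus not weaker than those behind (1) in every respect. We exclude flat gates, which (1) allows when the information is nonsingular, and we use compactness and moments of all orders. However, the pointwise results use only observations within $h$ of $u$. For a statement about the existence of a local maximizer, $\mathcal B$ may therefore be a small ball around $\beta(u)$. Under Theorem 3 the estimator is interior with probability tending to one, so it is a local maximizer of the unrestricted criterion. For two classes, the condition on the gate then reduces to a nonzero true slope.

The results concern the likelihood maximizer with $C$ known. We do not analyse the convergence of EM algorithms or study finite-sample performance. The intervals (4) are conservative, and the best constant in their width remains open.

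## Supplementary material

### S1. The standard expert families

The first part of (C3) is immediate for all four families, because $z$ varies over an open set apart from its intercept. For (C2), take $H$ polynomial in $(|w|,|y|)$ for Gaussian and binomial experts. For Poisson and negative-binomial experts, take $H=A(1+y)e^{A|w|}$ with $A$ large.

Distinct points of $\Xi$ give distinct pairs $(z^\top\alpha,\delta)$ for almost every $w$. Distinct normal densities are linearly independent over polynomials in $y$, as one sees by comparing tails. For Poisson and binomial experts, the functions in (C3) reduce to $r_j^y$ and $yr_j^y$ with at most $2C$ distinct $r_j>0$. These are independent on $\{0,\dots,4C-1\}$ by the confluent Vandermonde determinant.

For a negative-binomial expert with size $\delta$, put $a=e^{z^\top\alpha}/\delta$. Its probability generating function at $1-v$ is $(1+av)^{-\delta}$. This function and its two parameter derivatives are combinations, with coefficients free of $w$, of

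$$(1+av)^{-\delta},\qquad(1+av)^{-\delta-1},\qquad(1+av)^{-\delta}\log(1+av).$$

List these for the given points and delete repetitions. For almost every $w$, any two remaining functions differ in the location or the order of their singularity. They are therefore linearly independent.

### S2. Preliminary bounds

The function $\ell_\theta$ is the difference of the values of $v\mapsto\log\sum_ce^{v_c}$ at $(x^\top\beta_c+\log\phi_{\xi_c})_c$ and $(x^\top\beta_c)_c$. All derivatives of this map of positive order are bounded. After enlarging $H$, we may therefore assume that it bounds the derivatives of $\ell_\theta$ of orders one to four.

Since $p_\theta\le\sum_c\phi_{\xi_c}$, every moment $E_{u,\theta}H^r$ is uniformly bounded. This justifies differentiation under the integral, including the score and information identities.

For a line, $\|\cdot\|$ denotes the supremum norm on $[-1,1]$, and $\kappa$ denotes the maximum separation over $[-1,1]$.

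**Lemma 1.** *Let $g$ be a $C^3$ function on $\Theta$ whose derivatives of orders one to three are bounded by $M$. Suppose that $g$ does not depend on $\beta$ when $\kappa(\xi)=0$. Then*

$$|\partial_\beta g|+|\partial_\beta^2g|\lesssim M\kappa(\xi),\qquad|g(\theta)-g(\tilde\theta)|\lesssim M\,d(\theta,\tilde\theta).$$

*The same holds for functions on $\mathcal L$.*

*Proof.* Both derivatives vanish at $(\xi_C,\dots,\xi_C,\beta)$, so the first bound follows from the mean value theorem. For the second, move from $(\xi,\beta)$ to $(\xi,\tilde\beta)$ and then to $(\tilde\xi,\tilde\beta)$. The set $\mathcal L$ has the same convex product structure. ∎

Suppose that $|g_0|\le H^2$. Lemma 1 applied to $\theta\mapsto E_{u,\theta}g_0$, and the Cauchy–Schwarz inequality, give respectively

$$|E_{u,\theta}g_0-E_{u,\tilde\theta}g_0|\lesssim d(\theta,\tilde\theta),\qquad|E_{u,\theta}g_0-E_{\tilde u,\theta}g_0|\lesssim\|Q_u-Q_{\tilde u}\|_{\rm TV}^{1/2}.\tag{5}$$

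For vector-valued affine functions $a$ and $b$,

$$\int K(t)^j|a(t)|^2|b(t)|^2dt\asymp\|a\|^2\|b\|^2,\qquad j=1,2.\tag{6}$$

Indeed, a nonzero affine function has at most one zero. The integral is thus positive and continuous on the compact set $\|a\|=\|b\|=1$.

Let $M_n(u)$ be the supremum over $\mathcal L$ of the absolute values of the centred derivatives of $L_n$ of orders one to three.

**Lemma 2.** *We have $M_n(u)=O_p(N^{-1/2})$. With probability tending to one,*

$$\sup_uM_n(u)\lesssim(\log n/N)^{1/2},\qquad\sup_uN^{-1}\sum_iK(t_i)H(O_i)^2\lesssim1.$$

*Proof.* By Rosenthal's inequality, each centred derivative of order at most four at a fixed $\lambda$ has $L^r$ norm $O(N^{-1/2})$, for every $r$. Apply the Sobolev embedding $W^{1,r}\subset C^0$ on the convex body $\mathcal L$, with $r>2q$. This gives the first claim.

For the others, truncate the summands at $H\le N^{1/8}$. Since $N\ge n^{1-b}$ and $H$ has all moments, no observation is truncated with probability tending to one, and expectations change by $O(n^{-1})$. By Bernstein's inequality, a deviation of $A(\log n/N)^{1/2}$ at a fixed $(u,\lambda)$ has probability at most $2n^{-c_0A^2}$ for large $n$, with $c_0>0$. The truncated sums are Lipschitz in $(u,\lambda)$ with constant $O(n^2)$. A union bound over an $n^{-3}$-net, with $A$ large, finishes the proof. ∎

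### S3. Proof of Theorem 1

The upper bounds follow from (5) and from Lemma 1 applied to $\ell_\theta$. For the first lower bound we argue by contradiction with normalized differences, as is usual for mixtures (Chen, 1995; Nguyen et al., 2023).

If the bound fails, then by (C1) there are sequences $\theta_k,\tilde\theta_k$ with $d_k=d(\theta_k,\tilde\theta_k)>0$ such that $(p_{\theta_k}-p_{\tilde\theta_k})/d_k\to0$ in $L^1(dw\,d\nu)$ on $\mathcal W$. Pass to a subsequence along which this convergence holds almost everywhere, and along which the parameters and all bounded ratios below converge. We suppress the index $k$ on the parameters.

Put $D_{ce}=\exp\{x^\top(\beta_c+\tilde\beta_e)\}$ and $\Delta_c=\beta_c-\tilde\beta_c$. Clearing the softmax denominators gives

$$\Big(\sum_{c,e}D_{ce}\Big)(p_\theta-p_{\tilde\theta})=\sum_{c,e}D_{ce}(\phi_{\xi_e}-\phi_{\tilde\xi_e})+\sum_{c<e}(D_{ce}-D_{ec})(\phi_{\xi_c}-\phi_{\xi_e}).\tag{7}$$

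Consider a difference of two expert densities divided by the distance between their parameters, when that distance is nonzero. It converges pointwise to a difference quotient or a directional derivative. By (C3), the limit is nonzero and has the form $\sum_jP_j(w)F_j(w,y)$ with polynomials $P_j$. Here the $F_j$ are those associated with the $2C$ limiting expert parameters.

Likewise, when $\Delta_c\ne\Delta_e$, the ratio $(D_{ce}-D_{ec})/|\Delta_c-\Delta_e|$ converges to a nonzero exponential polynomial in $w$. Its frequencies are among the limits of $b_c+\tilde b_e$ and $b_e+\tilde b_c$. Such a function is nonzero almost everywhere.

Consequently the limits

$$A_e=\lim\frac{\phi_{\xi_e}-\phi_{\tilde\xi_e}}{d_k},\qquad R_{ce}=\lim\frac{(D_{ce}-D_{ec})(\phi_{\xi_c}-\phi_{\xi_e})}{d_k}$$

exist, and

$$A_e=0\iff|\xi_e-\tilde\xi_e|=o(d_k),\qquad R_{ce}=0\iff|\Delta_c-\Delta_e|\,|\xi_c-\xi_e|=o(d_k).\tag{8}$$

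Divide (7) by $d_k$ and pass to the limit. With $D_{ce}$ now evaluated at the limiting gates,

$$\sum_{c,e}D_{ce}A_e+\sum_{c<e}R_{ce}=0 .$$

By independence in $y$, the coefficient of each $F_j$ vanishes for almost every $w\in\mathcal W$. This coefficient is an exponential polynomial, so its terms of each frequency vanish separately. By (C4), different unordered pairs $\{c,e\}$ contribute different frequencies. Hence

$$D_{cc}A_c=0,\qquad D_{ce}A_e+D_{ec}A_c+R_{ce}=0\quad(c<e).$$

All $A_c$, and then all $R_{ce}$, are zero. By (8), $\kappa(\xi)|\beta-\tilde\beta|/d_k\to1$. Define

$$\eta_c=\lim\frac{\xi_c-\xi_C}{\kappa(\xi)},\qquad\omega_c=\lim\frac{\Delta_c}{|\beta-\tilde\beta|}.$$

Then (8) shows that $\omega_c=\omega_e$ whenever $\eta_c\ne\eta_e$. The $\eta_c$ are not all equal, so the graph joining such pairs is complete multipartite with at least two parts, and is connected. Thus every $\omega_c$ equals $\omega_C=0$. This contradicts $|\omega|=1$ and proves the first lower bound.

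For interior $\theta$, take $\tilde\theta=\theta+\epsilon v$, divide by $\epsilon$ and let $\epsilon\downarrow0$. This gives $E_{u,\theta}|v^\top\dot\ell_\theta|\gtrsim|v_\xi|+\kappa(\xi)|v_\beta|$. The information bound follows by Cauchy–Schwarz, and extends to the boundary by continuity. ∎

### S4. Proof of Theorem 2

For large $n$, the line $\lambda^\circ$ lies in $\mathcal L$ at a distance from the boundary that is bounded below. For $\lambda=(\eta,\gamma)$, put

$$d_h(\lambda)=\|\eta-\xi^\circ\|+\kappa_h\|\gamma-\beta^\circ\|.$$

Since $|\theta(u+ht)-\lambda^\circ(t)|\lesssim h^2$, the Kullback–Leibler divergence from $p_{\theta(u+ht)}$ to $p_{\lambda^\circ(t)}$ is $O(h^4)$. By Pinsker's inequality and Theorem 1, the divergence from $p_{\theta(u+ht)}$ to $p_{\lambda(t)}$ is at least a positive multiple of $d\{\lambda^\circ(t),\lambda(t)\}^2$, minus $O(h^4)$.

Integrate these bounds against $K(t)f(u+ht)$ and use (6). Then apply Lemma 1 to the centred version of $L_n(\cdot)-L_n(\lambda^\circ)$. For positive constants $c_1,c_2$ and all $\lambda\in\mathcal L$, we obtain

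$$L_n(\lambda)-L_n(\lambda^\circ)\le-c_1d_h(\lambda)^2+c_2\{h^4+M_n(u)\,d_h(\lambda)\}.\tag{9}$$

The left side is nonnegative at $\hat\lambda$. Therefore

$$d_h(\hat\lambda)\lesssim\varepsilon_n:=M_n(u)+h^2.\tag{10}$$

Lemma 2 and $h^2=O(N^{-1/2})$ give both claims. ∎

### S5. Proofs of Theorem 3 and Corollary 1

Let $D$ be the diagonal matrix that multiplies gate coordinates by $\kappa_h$ and leaves expert coordinates unchanged. We use the same symbol on $\mathbb R^q$ and $\mathbb R^{2q}$. Work on the event that $\varepsilon_n/\kappa_h$ is below a small constant, whose probability tends to one. By (10), $\hat\lambda$ is then interior.

Every $\lambda$ on the segment from $\lambda^\circ$ to $\hat\lambda$ has separation $O(\kappa_h)$. Lemma 1 therefore gives

$$|D^{-1}\dot\ell_{\lambda(t)}|\lesssim H,\qquad|D^{-1}\ddot\ell_{\lambda(t)}D^{-1}|\lesssim\frac H{\kappa_h},\qquad|D^{-1}(\dot\ell_{\lambda(t)}-\dot\ell_{\lambda^\circ(t)})|\lesssim\frac{H\varepsilon_n}{\kappa_h}.\tag{11}$$

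The third bound follows by integrating the second. Define

$$\Gamma_n=\int K(t)f(u+ht)\ \bar t\bar t^\top\otimes D^{-1}\mathcal I\{u+ht,\lambda^\circ(t)\}D^{-1}\,dt .$$

By (2) and (6), its eigenvalues are bounded away from zero and infinity. The same is true of $D^{-1}\mathbf AD^{-1}$ and $D^{-1}\mathbf BD^{-1}$. We claim that, along the segment,

$$-D^{-1}\nabla^2L_n(\lambda)D^{-1}=\Gamma_n+O(\varepsilon_n/\kappa_h).\tag{12}$$

In the centred part of the left side, the expert block is $O(M_n)$ and the mixed block is $O(M_n/\kappa_h)$. By Lemma 1, the gate block is $O(M_n\kappa_h/\kappa_h^2)$.

For the mean, first replace the true parameter in the expectation by $\lambda(t)$. By (5) and (11), this costs $O(\varepsilon_n/\kappa_h)$. Next use the information identity at $\lambda(t)$. Finally replace $\lambda(t)$ by $\lambda^\circ(t)$, both in the score and in the expectation, at the same cost. This proves (12).

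The equation $\nabla L_n(\hat\lambda)=0$, with (10) and (12), now yields

$$D(\hat\lambda-\lambda^\circ)=\Gamma_n^{-1}S_n+O(\varepsilon_n^2/\kappa_h),\qquad S_n=\frac1N\sum_iK(t_i)\,\bar t_i\otimes D^{-1}\dot\ell_{\lambda^\circ(t_i)}(O_i).\tag{13}$$

The remainder is $o_p(N^{-1/2})$ because $N\kappa_h^2\to\infty$.

Expand $p_{\theta(u+ht)}$ to first order about $\lambda^\circ(t)$. By (11), the remainder contributes $O(h^4)$ to $ES_n$. Using (5) and the continuity of $f$, we find

$$ES_n=f(u)D^{-1}\mathbf r+o(h^2),\qquad N\operatorname{cov}(S_n)=f(u)D^{-1}\mathbf BD^{-1}+o(1),$$

and $\Gamma_n=f(u)D^{-1}\mathbf AD^{-1}+o(1)$. Also $D^{-1}\mathbf r=O(h^2)$.

The third absolute moments of the summands of $\sqrt NS_n$ add up to $O(N^{-1/2})$. Lyapunov's theorem thus gives a standard normal limit for

$$\sqrt N(DV_hD)^{-1/2}D\{\hat\theta(u)-\theta(u)-\mu_h\}.$$

The vector in Theorem 3 is obtained by multiplying this one by the nonrandom orthogonal matrix $V_h^{-1/2}D^{-1}(DV_hD)^{1/2}$. It therefore has the same limit. ∎

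*Proof of Corollary 1.* In case (a), $\mathcal I_t\to\mathcal I(u)$ uniformly, and the limit is nonsingular by Theorem 1. Symmetry of $K$ gives $V_h\to\tau_0f(u)^{-1}\mathcal I(u)^{-1}$ and $\mu_h=\tfrac12h^2v_2\theta''(u)+o(h^2)$.

In case (b), $\kappa_h\asymp h$, so we may rescale the gate coordinates by $h$. When the experts coincide, $\partial_{\xi_c}\ell=\pi_cs$ for every gate. Along the tangent line, the rescaled score is therefore $(S_1,tS_2)+O(hH)$. Taking $t=1$ in (2) shows that $J=(J_{jk})$ is positive definite.

The limiting scores for the expert level, expert derivative, gate level and gate derivative are $S_1$, $tS_1$, $tS_2$ and $t^2S_2$. By symmetry of $K$, the even pair and the odd pair decouple in both $\mathbf A$ and $\mathbf B$. The leading term of $\mathbf r$ comes from $\tfrac12h^2t^2S_1^\top\xi''(u)$, which is even.

For the odd pair the two matrices are $v_2J$ and $\tau_2J$, and the rescaled bias is $o(h^2)$. This gives the limit for the gate.

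For the even pair, eliminating the gate derivative replaces $S_1$ by

$$\tilde S=S_1-(v_2/v_4)\,t^2J_{12}J_{22}^{-1}S_2 .$$

Then $\int K\,E\tilde S\tilde S^\top=G$ and $\int Kt^2E\tilde SS_1^\top=v_2(J_{11}-R)$. Finally, $\int K^2E\tilde S\tilde S^\top$ is the matrix in braces in $\Sigma_\xi$. ∎

### S6. Proof of Theorem 4

Let $\bar\xi=(\xi_C^\circ,\dots,\xi_C^\circ)$, so that $L_n(\bar\xi,\gamma)$ does not depend on $\gamma$. Write $\hat\lambda=(\bar\xi+N^{-1/2}\hat a,\hat\gamma)$. By (10), $\hat a=O_p(1)$. Uniformly over bounded $a$ and all $\gamma$,

$$N\{L_n(\bar\xi+N^{-1/2}a,\gamma)-L_n(\bar\xi,\gamma)\}=\sqrt N\,a^\top\nabla_\xi L_n(\bar\xi,\gamma)+\tfrac12a^\top\nabla_\xi^2L_n(\bar\xi,\gamma)\,a+o_p(1).$$

For every $\gamma$, the discrepancy $d$ from $(\bar\xi(t),\gamma(t))$ to $\theta(u+ht)$ is $O(N^{-1/2})$. Hence (5), the information identity and Lemma 2 show that the quadratic term converges uniformly in probability to $-\tfrac12\|g_{a,\gamma}\|_{(1)}^2$.

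Expand the true density in its expert parameters about $(\bar\xi(t),\beta(u+ht))$, where it equals the single-expert density $\phi_{\xi_C^\circ(t)}$. The score in the linear term has mean zero under this density. By (3), the mean of the linear term therefore converges uniformly to $\langle g_{a,\gamma},g_{m,\beta_*}\rangle_1$.

By Lyapunov's theorem, the centred linear term has the finite-dimensional limits of $\mathbb G(g_{a,\gamma})$. For bounded $a$, it is Lipschitz in $(a,\gamma)$ with constant $O(\sqrt NM_n)=O_p(1)$. The criterion thus converges weakly, uniformly on compact sets, to a continuous version of $\mathbb L$ plus a constant.

It remains to prove uniqueness. Apply Theorem 1 to the parameters with experts $\zeta_*+\epsilon a_c(t)$ and $\zeta_*+\epsilon\tilde a_c(t)$ and gates $\gamma(t)$ and $\tilde\gamma(t)$. Divide by $\epsilon$, let $\epsilon\downarrow0$, and use Cauchy–Schwarz and (6). For $j=1,2$,

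$$\|g_{a,\gamma}-g_{\tilde a,\tilde\gamma}\|_{(j)}\gtrsim\|a-\tilde a\|+\kappa(a)\|\gamma-\tilde\gamma\|.\tag{14}$$

Thus $\mathbb L$ is a strongly concave quadratic in $a$, uniformly over the compact set of gates, and it attains its maximum.

For one fixed $\gamma$, the maximizing $a$ has a nondegenerate normal law. Almost surely it lies outside the subspace $\{\kappa(a)=0\}$, on which $\mathbb L$ does not depend on $\gamma$. Every global maximizer therefore has $\kappa(a)>0$.

Lemma 2.6 of Kim and Pollard (1990) states that a continuous Gaussian process on a $\sigma$-compact metric space, whose increments between distinct points have positive variance, almost surely has at most one maximizer. By (14), it applies on $\{\kappa(a)>0\}$. The argmax continuous mapping theorem now gives $(\hat a,\hat\gamma)\xrightarrow{D}(a^*,\gamma^*)$. Evaluate at $t=0$ and use (3). ∎

### S7. Proof of Theorem 5

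Suppose that such $T_n$ exist, and that $\psi$ is a coordinate of expert $c$. Take an interior point $(\zeta_*,\dots,\zeta_*,\beta_*)$ of $\Theta_0$. Let $\psi_*$ and $s_\psi$ be the corresponding coordinates of $\zeta_*$ and of its score.

Consider constant gates obtained from $\beta_*$ by adding a small number $\upsilon$ to the log-odds of class $c$. Its weight becomes $\pi^\upsilon=\operatorname{expit}\{\eta(x)+\upsilon\}$, where $\eta(x)$ is the original log-odds. Choose a smooth, compactly supported $\varphi$ with $\int K\varphi=1$. Keep all other expert coordinates constant and set

$$\psi(\cdot)=\psi_*+\epsilon N^{-1/2}\varphi\{(\cdot-u)/h\}.$$

For small $|\epsilon|$ and large $n$, these paths lie in $\mathcal F$ and have $N\kappa_h^2=O(1)$.

At $\epsilon=0$ the law $P_0$ of the sample does not depend on $\upsilon$. By (C2) and Taylor expansion, the log-likelihood ratio with respect to $P_0$ is $\epsilon\Delta_n(\upsilon)-\epsilon^2\sigma_\upsilon^2/2+o_p(1)$, where

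$$\Delta_n(\upsilon)=N^{-1/2}\sum_i\varphi(t_i)\,\pi^\upsilon(x_i)\,s_\psi(O_i).$$

These variables have jointly normal limits $\Delta(\upsilon)$, with variances $\sigma_\upsilon^2$ and covariances $f(u)\int\varphi^2\cdot E(\pi^\upsilon\pi^{\tilde\upsilon}s_\psi^2)$. The last expectation is under $P_0$ given $U=u$.

Fix a subsequence along which $\sqrt N(T_n-\psi_*)$ converges under $P_0$ to a variable $T$. By assumption, $ET^2<\infty$. Given finitely many $\upsilon_j$, pass to a further subsequence with joint convergence. Le Cam's third lemma and the assumed centring give

$$E\big[T\exp\{\epsilon\Delta(\upsilon_j)-\epsilon^2\sigma_{\upsilon_j}^2/2\}\big]=\epsilon .$$

Differentiating at zero gives $E\{T\Delta(\upsilon_j)\}=1$. By Cauchy–Schwarz, for any real $w_j$,

$$\Big|\sum_jw_j\Big|\lesssim(ET^2)^{1/2}\Big\|\sum_jw_j\pi^{\upsilon_j}s_\psi\Big\|_{L^2}.$$

The constant does not depend on the chosen finite set. The Riesz representation theorem therefore provides $g\in L^2$ with

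$$E\big[g\,s_\psi\operatorname{expit}\{\eta(x)+\upsilon\}\big]=1$$

for all small $\upsilon$. The left side is analytic on $|\operatorname{Im}\upsilon|<\pi/2$, where expit is bounded. It thus equals one for every real $\upsilon$. But it tends to zero as $\upsilon\to-\infty$, by dominated convergence. This is a contradiction. ∎

### S8. Proof of Theorem 6

We use Proposition 2.1, Corollary 4.2 and Lemma A.1 of Chernozhukov et al. (2017), in the following form. Let $X_i\in\mathbb R^m$ be independent, identically distributed and centred, with unit coordinate variances. Suppose that $B\geq1$, that $E|X_{ij}|^{2+k}\le B^k$ for $k=1,2$, and that, for some fixed $r>2$,

$$E\max_j|X_{ij}/B|^r\le2,\qquad B^2\log^7(mn)/n^{1-2/r}\to0 .$$

Then the law of $n^{-1/2}\sum_iX_i$ and the conditional law of $n^{-1/2}\sum_iZ_i(X_i-\bar X)$ differ from the centred normal law with covariance $\operatorname{cov}(X_1)$ by $o(1)$ and $o_p(1)$, uniformly over rectangles. Also, the largest absolute coordinate of that normal vector lies in any given interval of length $\epsilon$ with probability $O\{\epsilon\log^{1/2}(2m)\}$.

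*The Wald intervals.* Take any sequence of paths, and let $\mathcal U^*=\{u\in\mathcal U_n:\kappa_h\ge2k_n\}$. By (10) and Lemma 2, with probability tending to one we have, on the grid,

$$\{\hat\kappa\ge3k_n\}\subset\mathcal U^*\subset\{\hat\kappa\ge k_n\}\subset\{\kappa_h\ge k_n/2\}.$$

On the largest set, $\varepsilon_n/\kappa_h\lesssim\log^{-5/2}n$, so (11)–(13) hold at all its points simultaneously. Define

$$\chi_i(u)=K(t_i)\,\mathbf e^\top\Gamma_n^{-1}\{\bar t_i\otimes D^{-1}\dot\ell_{\lambda^\circ(t_i)}(O_i)\}.$$

Since $D\mathbf e=\mathbf e$, those bounds give

$$\sqrt N\{\hat\psi(u)-\psi(u)\}=N^{-1/2}\sum_i(\chi_i-E\chi_i)+O(\sqrt Nh^2+\log^{-2}n),$$

$$N^{-1}\sum_i(\hat\chi_i-\chi_i)^2\lesssim\log^{-5}n .$$

Moreover, $\operatorname{var}\chi_i\asymp h$, and $\sum_i\hat\chi_i=0$ by the first-order condition. The truncation argument of Lemma 2 gives $\sum_i\chi_i^2/(n\operatorname{var}\chi_1)=1+O_p(n^{-c_0})$ uniformly on this set, for some $c_0>0$.

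If $\mathcal U^*$ is nonempty, let $X_i$ be the vector of standardized $\chi_i(u)$, $u\in\mathcal U^*$. The cited conditions hold with $m\le n$, $B\asymp h^{-1/2}$ and $r$ large.

The preceding bounds show that the largest studentized error on $\mathcal U^*$ differs from $\|n^{-1/2}\sum_iX_i\|_\infty$ by $o_p(\log^{-1/2}n)$. The multiplier maximum over $\mathcal U^*$ differs from $\|n^{-1/2}\sum_iZ_i(X_i-\bar X)\|_\infty$ by $O_p(\log^{-2}n)$. Indeed, each coordinate difference is conditionally normal with standard deviation $O(\log^{-5/2}n)$.

By anti-concentration, the multiplier quantile computed over $\mathcal U^*$ has limiting coverage $1-\rho$ on $\mathcal U^*$. With probability tending to one, $\hat c$ is at least this quantile. Hence the Wald intervals all cover with probability at least $1-\rho-o(1)$. If $\mathcal U^*$ is empty, then with probability tending to one no Wald interval is used.

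If $\min\kappa_h\ge4k_n$, all four sets equal $\mathcal U_n$ with probability tending to one, and the coverage tends to $1-\rho$. In every case $\hat c\lesssim\log^{1/2}n$ and $\hat\sigma\asymp N^{-1/2}$, which gives the stated width.

*The likelihood intervals.* For fixed $u$ and $\lambda$, let

$$\Lambda(u,\lambda)=\sum_iK(t_i)\{\ell_{\lambda(t_i)}(O_i)-\ell_{\theta(U_i)}(O_i)\}.$$

A likelihood ratio raised to a power in $[0,1]$ has mean at most one. Conditioning on the $U_i$ therefore gives $E\exp\{\Lambda/\|K\|_\infty\}\le1$.

Take a $1/n$-net of $\mathcal L$, with $O(n^{2q})$ points, and apply Markov's inequality at each net point and each $u\in\mathcal U_n$. By Lemma 2, passing from the net to $\mathcal L$ costs $O(1)$. Thus, with probability tending to one,

$$\max_{u\in\mathcal U_n}\sup_{\lambda\in\mathcal L}\Lambda(u,\lambda)\le(2q+\tfrac32)\|K\|_\infty\log n+O(1).$$

The summands of $\Lambda(u,\lambda^\circ)$ are bounded by a multiple of $h^2K(t_i)H(O_i)$, and its mean is $O(Nh^4)$. The truncation argument gives

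$$\max_{u\in\mathcal U_n}|\Lambda(u,\lambda^\circ)|=O_p\{Nh^4+h^2(N\log n)^{1/2}\}=o_p(1).$$

Hence, with probability tending to one, $\lambda^\circ$ satisfies the constraint in (4) at every grid point, and all these intervals cover.

Finally, (9) shows that every $\lambda$ satisfying that constraint has $d_h(\lambda)\lesssim M_n+h^2+(\log n/N)^{1/2}$. Lemma 2 gives the stated width. ∎
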